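# Fitting the Data When Every Minimum Is Unstable: Gradient Descent Beyond the Critical Step Size in Overparametrised Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\lambda_*$ be the least sharpness among the global minima of an overparametrised least squares problem. For step sizes $\eta>2/\lambda_*$, every global minimum is unstable for gradient descent (GD), and existing convergence theorems give a period-two orbit on which the loss stays positive. We ask whether $2/\lambda_*$ is also the largest step size at which GD can fit the data, and prove that it is not. We study flattest minima at which two Hessian eigenvalues, each associated with a reflection symmetry, cross along a curve of solutions. One explicit number $\beta$ governs the dynamics there. (a) At $\eta=2/\lambda_*$, if $\beta>0$, GD approaches the flattest minimum at the rate $t^{-1/(2+\beta)}$, rather than the known $t^{-1/2}$. (b) Slightly above $2/\lambda_*$, if $\beta>1$, the best loss tends to zero linearly and the cumulative loss over $T$ steps is $\Theta(\log T)$. (c) If $\beta<1$, the loss instead stays bounded away from zero. Statements (a) and (b) hold on open sets of initialisations, and for almost every nearby initialisation when $\beta>3$. In (b), the threshold $3$ cannot be lowered. Weighted rank-one matrix completion realises every $\beta>0$.

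## 1 Introduction

Gradient descent with step size $\eta>0$ on a loss $\ell:\mathbb R^p\to\mathbb R$ is the iteration
$$\theta_{t+1}=\theta_t-\eta\nabla\ell(\theta_t).$$
A minimum is linearly unstable when its *sharpness* $\lambda$, the top eigenvalue of $\nabla^2\ell$, exceeds $2/\eta$. In overparametrised least squares the global minima form a manifold $M$, and a flattest point $\theta_*\in M$, of sharpness $\lambda_*$, is the last to lose stability as $\eta$ grows.

MacDonald, Min, Palma, Tarmoun, Xu and Vidal [1] determined what happens at this threshold for scalar outputs, and MacDonald and Vidal [2] treated vector outputs. At $\eta=2/\lambda_*$, GD converges at the rate $t^{-1/2}$. Just above it, GD converges to a period-two orbit with loss of order $\eta\lambda_*-2$. In their setting, the minima become unstable and the data become impossible to fit at the same step size.

These are different properties, because the loss can be small at most times without the iterates converging. **Can GD fit the data at a step size for which every minimum is unstable?**

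It can. Consider three equations in four unknowns:
$$\ell(a,b,u_1,u_2)=\tfrac12\left[\tfrac38(ab-1)^2+(au_1)^2+(bu_2)^2\right].\tag{1}$$
The solution manifold is the hyperbola $\{ab=1,\ u_1=u_2=0\}$, and $\lambda_*=1$. For every $\eta>2$ close to $2$, almost every initialisation in a fixed neighbourhood of $(1,1,0,0)$ satisfies, for all large $T$,
$$\sum_{t<T}\ell(\theta_t)=\left(\tfrac9{16}+O(\sqrt{\eta-2})\right)\log T,\qquad \min_{t\le T}\ell(\theta_t)=e^{-(16+O(\sqrt{\eta-2}))(\eta-2)T}.$$
At $\eta=2$, almost every such initialisation converges to $(1,1,0,0)$ at the rate $t^{-1/11}$.

> GD can shuttle between two groups of unstable minima, each of which contracts the direction that the other expands. When contraction wins, the visits lengthen without bound and the loss tends to zero outside increasingly rare spikes.

**Paper contributions.** For flattest minima at which two symmetric modes cross, we:

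1. Derive a normal form, and an explicit number $\beta$ depending on four derivatives of the loss.
2. Prove that the critical convergence exponent is $1/(2+\beta)$ on an open set of initialisations. Every exponent in $(0,1/2)$ occurs in rank-one matrix completion.
3. Prove logarithmic cumulative loss and linear best-iterate convergence above $2/\lambda_*$ when $\beta>1$, with leading constants, and a positive loss floor when $\beta<1$.
4. Show that the rates hold for almost every nearby initialisation when $\beta>3$, and that this threshold is optimal in the supercritical regime.

## 2 Related work

**The stability threshold.** Linear stability was proposed as a selection principle for minima in [3]. Under a nonsingularity assumption, GD converges to unstable minima only from a null set [4]. For linear networks, $2/\lambda_*$ is exactly the supremum of the step sizes at which the iterates converge to a global minimum from a set of positive measure [5]. Our results are consistent with these, since our supercritical iterates do not converge. They show that such theorems do not extend to the best loss or the average loss.

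**GD at and above the threshold.** Following the experiments of [9], period-two orbits were studied in [6, 7, 8]. The closest works are [1, 2], whose division into three regimes we adopt. Both have a simple top eigenvalue at the flattest minimum, and [2] also uses a centre manifold reduction. The leading terms of our equations are the self-stabilisation mechanism of [10], which has been extended to several eigenvalues heuristically [11] and by formal expansion [12]. Each of our spikes is a catapult [13]. Single catapults have been analysed through an elliptical energy [14] and a reflection law [15]. Our results concern the cumulative effect of infinitely many.

**Heteroclinic cycles.** Attracting cycles of saddles, made robust by invariant subspaces, are classical [16, 17]. Weighted products of coordinates and weighted volume forms are standard tools for studying them [18], and we borrow both. Our saddles lie on a curve of fixed points, as in [19], so the dynamics also determines which saddles are visited. To our knowledge, neither the resulting rates nor the absence of a loss floor have been established for GD.

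## 3 Theoretical setting

### 3.1 Notation

For a function $F$ of the iterate, $F_t$ is its value at time $t$, $F'$ is its value one step later, and $\Delta F=F'-F$. We measure the step size by
$$\alpha:=2(\eta\lambda_*-2).$$
Implied constants in one-step estimates depend only on $\ell$.

### 3.2 Problem setting

Let $\ell=\frac12\|f-y\|^2$ with $f$ smooth, and let $M=\ell^{-1}\{0\}$. Use orthonormal coordinates $(x,u_1,u_2,z)\in\mathbb R^3\times\mathbb R^{p-3}$ centred at a point $\theta_*\in M$.

**Assumption 3.1 (Curve of solutions).** Near $\theta_*$, the set $M$ is a smooth curve, and $\nabla^2\ell(\theta_*)=\operatorname{diag}(0,\lambda_*,\lambda_*,H)$ with $\lambda_*>0$ and $0\prec H\prec\lambda_*I$.

**Assumption 3.2 (Reflections).** The loss is even in $u_1$ and even in $u_2$.

Locally $M$ is a graph over the $x$-axis, so by symmetry it lies in $\{u=0\}$. Let $z^*(x,u)$ be the local minimiser of $\ell$ in $z$, and put
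$$\bar\ell(x,u)=\ell(x,u,z^*(x,u)),\qquad P_i=\tfrac12u_i^2,\qquad s=P_1+P_2.$$
The function $\bar\ell$ is even in each $u_i$ and vanishes at $u=0$. Its Taylor expansion therefore has the form
$$\frac4{\lambda_*}\bar\ell=\sum_i(4+\gamma_ix+q_ix^2)P_i-\frac12\sum_{i,j}c_{ij}P_iP_j+O(\|(x,u)\|^5),\qquad c_{12}=c_{21}.\tag{2}$$
Along $M$, the top two Hessian eigenvalues are $\lambda_i(x)=\frac{\lambda_*}4(4+\gamma_ix+q_ix^2)+O(x^3)$.

**Assumption 3.3 (Crossing).** One has $\gamma_1>0>\gamma_2$.

Thus $\theta_*$ is a strict local minimiser of the sharpness $\max\{\lambda_1,\lambda_2\}$. Let $\pi_1,\pi_2>0$ satisfy $\pi_1+\pi_2=1$ and $\pi_1\gamma_1+\pi_2\gamma_2=0$. Define
$$A=\frac13\sum_i\pi_i\left(2c_{ii}+q_i-\tfrac34\gamma_i^2\right),\qquad b_i=\tfrac14\gamma_i^2-q_i,\qquad C=\sum_i\pi_ib_i,$$
$$\mu_i=\frac{2A+\frac12\gamma_i^2-2c_{ii}}{\gamma_i},\qquad B=2c_{12}-2A+\tfrac12(\mu_1\gamma_2+\mu_2\gamma_1-\gamma_1\gamma_2).$$
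The last assumption keeps oscillations small. It plays the role of the positive cubic coefficient in [1].

**Assumption 3.4 (Damping).** One has $A>0$ and $4A+B>0$.

These four assumptions are in force throughout. Our main parameter is
$$\beta:=C/A.$$

**Weighted rank-one factorisation.** Fitting $(a,u_2)^T(b,u_1)$ to the matrix $\operatorname{diag}(1,0)$ with entrywise weights gives
$$\ell=\tfrac12\left[w(ab-1)^2+(au_1)^2+(bu_2)^2+v(u_1u_2)^2\right].\tag{3}$$
For $v=0$ this is a matrix completion problem whose target is a regular value, so it is overparametrised in the sense of [1, 2]. By Proposition B.1, all the assumptions hold when $0<w<2/5$ and $0\le v<1/w$, with
$$\lambda_*=1,\qquad C=4,\qquad \beta=\frac{3w}{2-5w}.$$
Here $\lambda_*$ is the least sharpness over *all* global minima. The thresholds $\beta=1$ and $\beta=3$ correspond to $w=1/4$ and $w=1/3$. Example (1) has $\beta=9$.

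## 4 A normal form for gradient descent about a crossing

Put $\delta=|x|+\sqrt s+\sqrt{|\alpha|}$ and $g=P_1^{\pi_1}P_2^{\pi_2}$.

**Theorem 4.1 (Normal form).** For small $|\alpha|$, GD has a locally invariant manifold $W_\alpha$ which is a graph over $(x,u_1,u_2)$ and contains $M$ near $\theta_*$. On it, $\ell=\lambda_*s(1+O(\delta))$ and
$$\Delta x=-\tfrac12\sum_i(\gamma_i+2q_ix)P_i+O(s\delta^2),\tag{4}$$
$$\Delta\log P_i=\alpha+\gamma_ix-b_ix^2-\sum_jc_{ij}P_j+O(\delta^3).\tag{5}$$
There is a polynomial $E=(x^2+s)(1+O(x))$ such that
$$\Delta E=s(\alpha-AE)-BP_1P_2+O(s\delta^3),\tag{6}$$
$$\Delta\log g=\alpha-CE+O(s+\delta^3).\tag{7}$$
For some constant $\nu$, the Jacobian determinant $J$ in the coordinates $(x,\log P_1,\log P_2)$ satisfies
$$\log J=\tfrac12(C-3A)s+\nu\,\Delta x+O(s\delta).\tag{8}$$

*Outline of proof.* On a centre manifold, the iteration agrees with GD on $\bar\ell$ to the stated order. The quantity $x^2+s$ is conserved to leading order, and a cubic correction puts its increment in the form (6). Appendix C gives the full proof. ∎

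These equations suggest the following picture, which the next section makes precise.

1. By (5), $P_1$ grows when $x$ is sufficiently positive, and by (4) it then pushes $x$ to negative values. There $P_2$ grows and pushes $x$ back. By (6), the amplitude $E$ of this motion changes appreciably only during spikes of the loss.
2. If $\alpha>0$ and $g$ is small, (6) drives $E$ to about $\alpha/A$. By (7), $\log g$ then changes by about $(1-\beta)\alpha$ per step between spikes. This gives the threshold $\beta=1$.
3. If $\beta>3$, (8) says that volume expands. Almost no orbit can then remain where $P_1$ and $P_2$ are both comparable to $E$.

## 5 Convergence theorems

There are an open neighbourhood $U$ of $\theta_*$ and a number $\alpha_0>0$, depending only on $\ell$, for which the following results hold. Write $U^\times=\{\theta\in U:u_1u_2\ne0\}$. The proofs are in Appendix D.

### 5.1 Subcritical regime

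Below the threshold, the iterates converge as expected.

**Proposition 5.1.** If $-\alpha_0\le\alpha<0$, then GD converges to a point of $M$ from every $\theta_0\in U$.

### 5.2 Critical regime

**Theorem 5.2.** Let $\eta=2/\lambda_*$ and $\beta>0$. There is a nonempty open set $\Omega_0\subset U^\times$, of full measure in $U$ if $\beta>3$, such that for every $\theta_0\in\Omega_0$,
$$\|\theta_t-\theta_*\|=\Theta\big(t^{-1/(2+\beta)}\big),\qquad \min_{t\le T}\ell(\theta_t)=\exp\big(-\Theta(T^{\beta/(2+\beta)})\big),$$
$$\sum_{t<T}\ell(\theta_t)\sim\frac{2\lambda_*}{C+2A}\log T.$$
The constants in $\Theta$ may depend on $\theta_0$.

The parameters converge more slowly than in [1, 2], while the best loss decays faster than any power. For (3), the exponent is $(2-5w)/(4-7w)$, which takes every value in $(0,1/2)$.

### 5.3 Supercritical regime

**Theorem 5.3 (No loss floor).** Let $0<\alpha\le\alpha_0$ and $\beta>1$. There is a nonempty open set $\Omega_\alpha\subset U^\times$, of full measure in $U$ if $\beta>3$, such that for every $\theta_0\in\Omega_\alpha$ and all sufficiently large $T$:

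1. $\displaystyle\sum_{t<T}\ell(\theta_t)=\Big(\frac{2\lambda_*}{C-A}+O(\sqrt\alpha)\Big)\log T$.
2. $\displaystyle\min_{t\le T}\ell(\theta_t)=\exp\big(-(\beta-1+O(\sqrt\alpha))\,\alpha T\big)$.
3. $\displaystyle\limsup_{t\to\infty}\ell(\theta_t)=(\lambda_*/A+O(\sqrt\alpha))\,\alpha$.
4. Every point of $M$ at which the iterates accumulate satisfies $\eta\lambda-2=\Theta(\sqrt\alpha)$.

The implied constants depend only on $\ell$. How large $T$ must be depends on $\theta_0$ and $\alpha$.

By item 1, the loss exceeds any fixed $\epsilon>0$ on only $O(\epsilon^{-1}\log T)$ of the first $T$ steps. By item 2, GD reaches loss $\epsilon$ in $O(\alpha^{-1}\log(1/\epsilon))$ steps as $\epsilon\to0$. By item 4, the minima it approaches are much more unstable than $\theta_*$, where $\eta\lambda-2=\alpha/2$.

Neither threshold in Theorem 5.3 can be lowered.

**Theorem 5.4 (Loss floor).** If $\beta<1$, there is $c>0$ such that $\liminf_t\ell(\theta_t)\ge c\alpha$ for all $0<\alpha\le\alpha_0$ and all $\theta_0\in U^\times$.

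**Proposition 5.5.** For each $\beta\in(1,3)$, some problem of the form (3) with this value of $\beta$ has an attracting period-two orbit of positive loss in $U$ for all small $\alpha>0$.

## 6 Limitations, discussion and conclusion

Instability of every minimum does not prevent GD from fitting the data, and the critical exponent $1/2$ is not universal. Both phenomena occur on an open set of weights in rank-one factorisation. Several questions remain.

**Symmetry and noise.** The proofs rely on invariance of the hyperplanes $u_i=0$, which allows a mode to become exponentially small. We expect additive noise or broken symmetry to restore a reduced floor for the average loss, but have not proved this.

**Dimension and locality.** The number of parameters is arbitrary, but $M$ is a curve and exactly two eigenvalues cross. The results are local in $\theta_0$ and $\eta$, and asymptotic in time. We do not know how large $\eta\lambda_*$ can be while the average loss still tends to zero.

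**Borderline cases.** We do not decide whether there is a floor at $\beta=1$, or whether $\Omega_\alpha$ must have full measure at $\beta=3$.

## A Centre manifold background

We use the following standard form of the centre manifold theorem; see [20, §5] and [21, §2].

**Theorem A.1.** Let $\Lambda=\Lambda_c\oplus\Lambda_s$ with $\Lambda_c$ orthogonal and $\|\Lambda_s\|<1$, and fix $k\ge1$. Let $N$ be smooth and compactly supported, with $N(0)=0$, $DN(0)=0$ and $\sup\|DN\|$ sufficiently small. Then there is a unique bounded $1$-Lipschitz map $h$ from the first summand to the second whose graph is invariant under $\Lambda+N$. It is $C^k$ with bounded derivatives, $h(0)=0$, $Dh(0)=0$, and $\sup\|Dh\|=O(\sup\|DN\|)$.

Apply this with $k=8$ to GD in the variables $\xi=(\alpha,x,u_1,u_2)$ and $z$, after multiplying the nonlinear part by a radial cutoff of small radius. Here $\Lambda_c=\operatorname{diag}(1,1,-1,-1)$ and $\Lambda_s=I-2H/\lambda_*$.

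Let $W_\alpha$ be the slice of the graph at $\alpha$, and let $G$ be the induced map of $\xi$. It is a diffeomorphism, being $C^1$-close to $\Lambda_c$. By uniqueness, $h$ and $G$ inherit the orthogonal symmetries of $\ell$ that fix $\theta_*$.

We also need a differentiable asymptotic phase. This is standard, but we include a proof because GD need not be invertible.

**Lemma A.2.** There are $\rho<1$ and $C^1$ submersions $\Pi_\alpha$ from a fixed neighbourhood of $\theta_*$ to $W_\alpha$, continuous in $\alpha$ and equal to the identity on $W_\alpha$, with the following property. Under the cut-off map, the orbits of $\theta_0$ and $\Pi_\alpha\theta_0$ are at distance $O(\rho^t\|z_0-h(\xi_0)\|)$.

*Proof.* With $\zeta=z-h(\xi)$, the map reads
$$\xi'=G(\xi)+e(\xi,\zeta),\qquad\zeta'=S(\xi,\zeta),\qquad e(\xi,0)=0,\quad S(\xi,0)=0.$$
For a small cutoff radius, $\|\partial_\zeta S\|\le\rho_0$, and both this map and $G^{\pm1}$ are $\kappa$-Lipschitz, where $\kappa>1$ and $\rho:=\rho_0\kappa^3<1$.

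Hence $\|\zeta_t\|\le\rho_0^t\|\zeta_0\|$. Derivatives with respect to the initial point satisfy $\|D\xi_t\|\le\kappa^t$ and
$$\|D\zeta_{t+1}\|\le\rho_0\|D\zeta_t\|+O(\rho_0^t\kappa^t).$$
It follows that $e(\xi_t,\zeta_t)=O(\rho_0^t\kappa^t)$ in $C^1$. Since $\|DG^{-t}\|\le\kappa^t$ and $\|D^2G^{-t}\|=O(\kappa^{2t})$, consecutive terms of the sequence $G^{-t}(\xi_t)$ differ by $O(\rho^t)$ in $C^1$.

The limit $\Pi$ preserves $\alpha$ and satisfies $\Pi(\xi,0)=\xi$, so it is a submersion on each slice near the origin. Finally,
$$\|G^t\Pi-\xi_t\|\le\sum_{j\ge t}\kappa^{j+1-t}\|e(\xi_j,\zeta_j)\|=O(\rho^t\|\zeta_0\|).$$
Lifting $\Pi$ to the graph gives $\Pi_\alpha$. ∎

## B Case study: weighted rank-one factorisation

**Proposition B.1.** Let $0<w<2/5$ and $0\le v<1/w$. Then (3) satisfies Assumptions 3.1–3.4 at the globally flattest minimum $\theta_*=(1,1,0,0)$, with
$$\lambda_*=1,\qquad A=\frac{4(2-5w)}{3w},\qquad C=4,\qquad 4A+B=16(w^{-1}-v).$$
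The assumptions persist, and $\beta$ varies continuously, under small changes of all four nonnegative weights.

*Proof.* The zero set is $\{ab=1,\ u=0\}$. On it the Hessian has eigenvalues $0$, $a^2$, $a^{-2}$ and $w(a^2+a^{-2})$. As $w<1/2$, the sharpness is $\max\{a^2,a^{-2}\}\ge1$.

Take $x=(a-b)/\sqrt2$ and $z=(a+b-2)/\sqrt2$, so that $H=2w$. For fixed $x$, we may minimise over $r=ab-1$ in place of $z$. We have
$$\ell=\tfrac w2r^2+a^2P_1+b^2P_2+2vP_1P_2,\qquad a^2,b^2=1+r\pm\sqrt2x+x^2+O(|x|^3+|xr|).$$
The minimiser is $r=-s/w+O(s\delta)$. Through degree four,
$$4\bar\ell=(4+4x^2)s+4\sqrt2\,x(P_1-P_2)-\frac2ws^2+8vP_1P_2.$$
Thus $\gamma_1=-\gamma_2=4\sqrt2$, $q_i=4$, $c_{ii}=4/w$ and $c_{12}=4/w-8v$. Substitution gives the stated values.

If the two unit weights become $w_1,w_2$, the crossing moves to $a^4=w_2/w_1$. The reflections remain symmetries, and the coordinates and coefficients in (2) vary continuously. ∎

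## C The normal form of gradient descent

*Proof of Theorem 4.1.* We repeatedly use the following consequence of Taylor's theorem. A $C^4$ function of $(\alpha,x,u)$ which is even in each $u_i$ and vanishes at $u=0$ equals $\sum_id_iP_i+O(s\delta)$ for some constants $d_i$.

**The reduced map.** Fixed points have $\zeta=0$, so $W_\alpha$ contains $M$ locally. Therefore
$$h=z^*(x,0)+\sum_ih_iP_i+O(s\delta)$$
for constant vectors $h_i$. On $W_\alpha$ we have $\Delta x=O(s)$. We also have $u_i'=(-1+O(\delta))u_i$, so $\Delta P_i=O(s\delta)$. Since $\partial_xz^*(x,0)=O(x)$, it follows that $\Delta z=O(s\delta)$. On the other hand,
$$\Delta z=-\eta\,\partial_z\ell=-\eta(H+O(\delta))(h-z^*(x,u)).$$
Hence $h-z^*=O(s\delta)$, and (2) gives $\ell=\lambda_*s(1+O(\delta))$.

Because $\partial_x\partial_z\ell=O(\delta)$, replacing $h$ by $z^*$ changes $\partial_x\ell$ by $O(s\delta^2)$. It changes the smooth function $u_i^{-1}\partial_{u_i}\ell$ by $O(s\delta)$. Now use (2) and $\eta\lambda_*=2+\alpha/2$. This gives (4) and
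$$-u_i'/u_i=1+\tfrac12\Big(\alpha+\gamma_ix+q_ix^2-\sum_jc_{ij}P_j\Big)+O(\delta^3).$$
Taking twice the logarithm gives (5).

**The energy.** Put $\Gamma=\sum_i\gamma_iP_i$. Up to errors $O(s\delta^3)$, equations (4) and (5) give
$$\Delta(x^2+s)=\alpha s+x^2\sum_ib_iP_i+\tfrac14\Gamma^2-\sum_{i,j}c_{ij}P_iP_j,$$
$$\Delta(x^3)=-\tfrac32x^2\Gamma,\qquad\Delta(xP_i)=\gamma_ix^2P_i-\tfrac12P_i\Gamma.$$
Set $E=x^2+s+\mu_0x^3+x\sum_i\mu_iP_i$, with $\mu_0$ to be chosen. Comparing the coefficients of $P_i^2$, $P_1P_2$ and $x^2P_i$, we find that (6) holds provided
$$\tfrac14\gamma_i^2-c_{ii}-\tfrac12\mu_i\gamma_i=-A,$$
$$\tfrac12\gamma_1\gamma_2-2c_{12}-\tfrac12(\mu_1\gamma_2+\mu_2\gamma_1)=-2A-B,$$
$$b_i+(\mu_i-\tfrac32\mu_0)\gamma_i=-A.$$
The first two lines are the definitions of $\mu_i$ and $B$. The third becomes
$$\tfrac32\mu_0\gamma_i=3A-\left(2c_{ii}+q_i-\tfrac34\gamma_i^2\right),\qquad i=1,2.$$
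The right side has zero $\pi$-average by the definition of $A$. It is therefore a multiple of $(\gamma_1,\gamma_2)$, which determines $\mu_0$. This proves (6). Taking the $\pi$-average of (5) proves (7).

**The Jacobian.** Reading off Taylor coefficients from (4) and (5), with $\partial_{\log P_j}=\frac12u_j\partial_{u_j}$, gives
$$\begin{aligned}\partial_x\Delta x&=-\textstyle\sum_iq_iP_i+O(s\delta),&\partial_{\log P_j}\Delta x&=-\tfrac12\gamma_jP_j+O(s\delta),\\ \partial_x\Delta\log P_i&=\gamma_i+O(\delta),&\partial_{\log P_j}\Delta\log P_i&=-c_{ij}P_j+O(s\delta).\end{aligned}\tag{9}$$
Expanding the determinant,
$$J=1+\sum_iF_iP_i+O(s\delta),\qquad F_i=\tfrac12\gamma_i^2-q_i-c_{ii}.$$
The definitions give $\sum_i\pi_iF_i=(C-3A)/2$. So $F_i=(C-3A)/2-\nu\gamma_i/2$ for some $\nu$, and (4) yields (8). ∎

## D Convergence theorems

We work on $\{E\le E_*\}\subset W_\alpha$ near $\theta_*$. We choose first $E_*$, then $U$, then $\alpha_0$ sufficiently small. In particular $s\le2E$ and $\delta^2=O(E+|\alpha|)$. An orbit in this set is *active* if $P_1P_2\ne0$, a condition preserved by the dynamics.

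### D.1 Confinement and the subcritical regime

**Lemma D.1.** The set $\{E\le E_*\}$ is forward invariant. There is $K\ge4$ such that:

1. If $\alpha<0$, every orbit has $\sum_ts_t<\infty$. If $\alpha\ge0$, every active orbit has $\sum_ts_t=\infty$.
2. If $\alpha=0$, then $E$ decreases to zero along every active orbit.
3. If $\alpha>0$, the *shell* $\{\alpha/K\le E\le K\alpha\}$ is forward invariant, and every active orbit enters it. The level $E=\alpha/A$ lies in its interior.

*Proof.* We have $0\le P_1P_2\le s^2/4\le sE(1+O(\delta))/4$. By Assumption 3.4 and (6), there are constants $0<A_-<A<A_+$ such that
$$s(\alpha/2-A_+E)\le\Delta E\le s(2\alpha-A_-E)\qquad(\alpha\ge0).\tag{10}$$
For $\alpha<0$ we similarly get $\Delta E\le-|\alpha|s/2$. In all cases $E'/E\in[1/2,2]$. These bounds give invariance of $\{E\le E_*\}$ for small $\alpha_0$, and summability of $s$ when $\alpha<0$.

Suppose $\alpha\ge0$ and an active orbit has $\sum s_t<\infty$. Then $s_t\to0$, and $x_t\to x_\infty$ by (4). Thus $\Delta\log P_i\to2\log(\eta\lambda_i(x_\infty)-1)$. Unless $\alpha=x_\infty=0$, one of these limits is positive, contradicting $s_t\to0$. If $\alpha=x_\infty=0$, then $E_t\to0$, contradicting $\Delta\log E=O(s)$. This proves item 1, and item 2 follows from (10).

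Take $K=\max\{4,8A_+,8/A_-\}$. Then $\Delta E\ge\alpha s/4$ when $E\le2\alpha/K$, and $\Delta E\le-2\alpha s$ when $E\ge K\alpha/2$. Together with $\sum s_t=\infty$ and $E'/E\in[1/2,2]$, this proves item 3. ∎

By Lemmas A.2 and D.1, orbits from $U$ remain where the cutoff is inactive. Let $\hat\theta_t$ be the orbit of $\Pi_\alpha\theta_0$. If $\alpha<0$, summability of $s$ and (4) show that $\hat\theta_t$, and hence $\theta_t$, converges to a point of $M$. This proves Proposition 5.1.

**Lemma D.2.** If $\theta_0\in U^\times$, then $\hat\theta_t$ is active, $\ell(\theta_t)>0$ for all $t$, and
$$\ell(\theta_t)\sim\ell(\hat\theta_t),\qquad\|\theta_t-\theta_*\|\sim\|\hat\theta_t-\theta_*\|.$$

*Proof.* Near $\theta_*$ we have $|u_i'|\ge\rho^{1/2}|u_i|$. So the $u_i$-coordinates of $\theta_t$ never vanish and are not $O(\rho^t)$. Hence $\theta_t\notin M$ and $\hat\theta_t$ is active. Both $\sqrt{\ell(\hat\theta_t)}$ and $\|\hat\theta_t-\theta_*\|$ are then at least a positive multiple of $\rho^{t/2}$. The claim follows because $\sqrt\ell$ is locally Lipschitz and $\|\theta_t-\hat\theta_t\|=O(\rho^t)$. ∎

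It therefore suffices to study active orbits on $W_\alpha$ with $\alpha\ge0$.

### D.2 Growth of the quiet intervals

Define
$$L=\log\frac Eg,\qquad\psi=\frac{\log(P_1/P_2)}{\gamma_1-\gamma_2},\qquad\text{so that}\quad P_i=ge^{\gamma_i\psi}.$$
The quantity $L$ measures how far the loss falls between spikes. For $L\ge2$, put
$$\phi=\frac{x\psi}L,\qquad\omega=\frac EL+\frac s2,\qquad\varepsilon=\sqrt E+L^{-1/2}.$$
The next lemma lets us sum over many spikes without analysing each one.

**Lemma D.3.** If $0\le\alpha\le KE$, then
$$\Delta L=CE-\alpha+O(s+E^{3/2})=O(E).\tag{11}$$
If also $L\ge2$, then $\phi=O(\sqrt E)$ and
$$\Delta\log L=(C-\alpha/E)\,E/L+O(\varepsilon\omega),\tag{12}$$
$$\Delta\log E=(\alpha/E-A)\,s+O(\varepsilon\omega),\tag{13}$$
$$\Delta\phi=E/L-s/2+O(\varepsilon\omega).\tag{14}$$

*Proof.* Here $\delta=O(\sqrt E)$. Equation (6) gives $\Delta\log E=O(s)$, so (7) gives (11), and (12) follows. Since $\min_iP_i\le g$, we have $P_1P_2\le sEe^{-L}$. Dividing (6) by $E$ now gives (13).

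From $P_i\le2E$ we get $\gamma_i\psi\le L+\log2$ for both $i$. Thus $\psi=O(L)$ and $\phi=O(\sqrt E)$. By (5), $\Delta\psi=x+O(E)$. Using (4) and $\gamma_i\psi=L+\log(P_i/E)$,
$$\Delta(x\psi)=x'\Delta\psi+\psi\Delta x=E-\frac{sL}2-\frac12\sum_iP_i\log\frac{P_i}E+O\big(s+E^{3/2}+sL\sqrt E\big).$$
If $P_i\ge Ee^{-\sqrt L}$, then $|P_i\log(P_i/E)|\le s\sqrt L$. Otherwise it is at most $E\sqrt Le^{-\sqrt L}=O(EL^{-1/2})$, because $r\log(1/r)$ increases on $(0,1/e]$. Hence
$$\Delta(x\psi)=E-sL/2+O(\varepsilon L\omega).$$
Finally, $\Delta\phi=\Delta(x\psi)/L+x'\psi'\Delta(1/L)$, and the last term is $O(E^{3/2}/L)$ by (11). ∎

Define
$$V=\begin{cases}\log L-\frac C2\phi,&\alpha=0,\\[2pt] \log L+\frac12\log\frac E\alpha+\left(\frac\alpha E-\frac{A+C}2\right)\phi,&\alpha>0,\end{cases}\qquad\sigma=\begin{cases}\frac C2,&\alpha=0,\\[2pt] \frac{C-A}2,&\alpha>0.\end{cases}$$
When $\alpha>0$ we use $V$ only in the shell, where $\Delta(\alpha/E)=O(s)$. Combining (12)–(14), the terms containing $\alpha/E$ cancel. We obtain
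$$\Delta V=(\sigma+O(\varepsilon))\,\omega,\qquad|V-\log L|\le K_1,\tag{15}$$
with $K_1$ depending only on $\ell$. When $\sigma\ne0$, choose $L_0\ge3$ large and $E_*$ small so that the $O(\varepsilon)$ term is at most $|\sigma|/2$ whenever $L\ge L_0$.

Let $\Omega_\alpha$ be the set of $\theta_0\in U^\times$ for which $\sup_tL_t=\infty$ along $\hat\theta_t$.

**Lemma D.4.** If $\sigma>0$, then $\Omega_\alpha$ is open and nonempty, and $L_t\to\infty$ for every $\theta_0\in\Omega_\alpha$.

*Proof.* Suppose that at some time $L>e^{2K_1}L_0$ and, if $\alpha>0$, the orbit is in the shell. By (15) and induction, $V$ increases and $L\ge L_0$ at all later times. Since $\sum\omega_t\ge\frac12\sum s_t=\infty$, we get $L_t\to\infty$. Every orbit from $\Omega_\alpha$ meets this condition, by Lemma D.1.

If $\alpha>0$, then eventually $e^{-L}\le\sqrt\alpha$, and (6) becomes
$$\Delta E=-As\big(E-\alpha/A+O(\alpha^{3/2})\big).$$
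Since $\sum s_t=\infty$, it follows that
$$E_t=\alpha/A+O(\alpha^{3/2})\quad\text{for all large }t.\tag{16}$$

Thus membership of $\Omega_\alpha$ is equivalent to reaching $\{L>e^{2K_1}L_0\}$, in the interior of the shell if $\alpha>0$. This is an open condition. It holds at time zero for points of $W_\alpha\cap U^\times$ with $x\ne0$ fixed and $u$ sufficiently small, where we take $x^2=\alpha$ if $\alpha>0$. ∎

**Lemma D.5.** If $\beta>3$, then $\Omega_\alpha$ has full measure in $U$.

*Proof.* Let $m$ be Lebesgue measure in the coordinates $(x,\log P_1,\log P_2)$. Since $G$ is injective and commutes with the reflections, it induces an injective map in these coordinates.

The set $Q_n=\{E\le E_*,\ L\le n\}$ has finite measure. Indeed, $g\ge e^{-n}E$ and $P_i\le2E$ imply that both $P_i$ are comparable to $E$, with constants depending on $n$. So on $Q_n$, $\log(P_2/P_1)$ is bounded and $|x|=O_n(\sqrt{P_1})$. Therefore
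$$m(Q_n)=O_n\Big(\int_0^{2E_*}\sqrt{P_1}\,\frac{dP_1}{P_1}\Big)<\infty.$$

Let $Y_n$ be the set of points whose whole forward orbit lies in $Q_n$. Sum (8) along such an orbit. The term $\nu\Delta x$ telescopes, $C>3A$, and $\sum s_t=\infty$. Hence $\det DG^t\to\infty$ pointwise on $Y_n$. However,
$$\int_{Y_n}\det DG^t\,dm=m(G^tY_n)\le m(Q_n).$$
Fatou's lemma gives $m(Y_n)=0$. So the active points with bounded $L_t$ form a null set in $W_\alpha$. Its preimage under the $C^1$ submersion $\Pi_\alpha$ is also null. ∎

The loss is always at least a constant multiple of $g$. The next lemma shows that it regularly falls to this level.

**Lemma D.6.** Suppose $L_t\to\infty$. For all large $T_0$ and all $T>T_0$, either $s_t\le3g_t$ for some $t\in[T_0,T]$, or
$$\sum_{t=T_0}^{T-1}\frac{E_t}{L_t}=O\Big(\sup_{t\ge T_0}\sqrt{E_t}+\sum_{t\ge T_0}g_t\Big),\tag{17}$$
with a constant depending only on $\ell$.

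*Proof.* If $\psi_t\psi_{t+1}\le0$, then $\psi_t=O(\delta)$, so $s_t=g_t\sum_ie^{\gamma_i\psi_t}\le3g_t$. Otherwise $\psi$ has constant sign on the interval, say positive. Then $P_2\le g$, and (4) gives
$$-2\Delta x=(\gamma_1+O(\delta))s+O(g).$$
Summing bounds $\sum_{t=T_0}^{T-1}s_t$ by the right side of (17). Summing (14) then gives (17). The case $\psi<0$ is symmetric. ∎

### D.3 Critical regime

*Proof of Theorem 5.2.* The claims about $\Omega_0$ are Lemmas D.4 and D.5. Fix $\theta_0\in\Omega_0$, and allow constants to depend on it. We have $E\to0$ and $L\to\infty$, so $\varepsilon\to0$ and $\phi\to0$. Discard an initial segment so that $L\ge L_0$ throughout, and put $\tau_t=\sum_{j<t}\omega_j\to\infty$.

We first relate $L$ to $E$. By (13)–(15),
$$\Delta V=\tfrac C2\omega+O(\varepsilon\omega),\qquad\Delta(\log E-A\phi)=-A\omega+O(\varepsilon\omega).\tag{18}$$
Hence $\log L_t\sim C\tau_t/2$ and $\log E_t\sim-A\tau_t$. So $\varepsilon_t=O(e^{-c\tau_t})$ for some $c>0$. Since $\omega_t=\tau_{t+1}-\tau_t$ is bounded, $\sum\varepsilon_t\omega_t<\infty$. Adding $\beta/2$ times the second equation of (18) to the first and summing, we get
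$$L_tE_t^{\beta/2}\to K_0\in(0,\infty).\tag{19}$$

We next relate them to time. Put $R=L/E$, so that $R\omega=1+Rs/2$. By (12)–(14),
$$\Delta R=C+ARs+o(1+Rs),\qquad\Delta(R\phi)=1-\tfrac12Rs+o(1+Rs).$$
Write $S_T=\sum_{t<T}R_ts_t$. The first equation gives $R_T=CT+AS_T+o(T+S_T)$. Since $\phi\to0$, the second then gives $T-S_T/2=o(T+S_T)$. Thus $S_T\sim2T$, and
$$L_t/E_t\sim(C+2A)\,t.\tag{20}$$

Together, (19) and (20) yield
$$E_t=\Theta(t^{-2/(2+\beta)}),\qquad L_t=\Theta(t^{\beta/(2+\beta)}).$$
The distance estimate follows because $\|\hat\theta_t-\theta_*\|^2$ is comparable to $E_t$. Summing (13) gives
$$\sum_{t<T}s_t=-\frac{\log E_T}A+O(1)=\frac2{C+2A}\log T+O(1),$$
which is the cumulative loss estimate.

Finally, $s_t\ge g_t=E_te^{-L_t}$ gives the lower bound on the best loss. For $T_0=\lfloor T/2\rfloor$, the left side of (17) has a positive limit by (20), while the right side tends to zero. So for large $T$, some $t\in[T_0,T]$ has $s_t\le3g_t$. This gives the upper bound. Lemma D.2 transfers all three estimates to $\theta_t$. ∎

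### D.4 Supercritical regime

*Proof of Theorem 5.3.* The claims about $\Omega_\alpha$ are Lemmas D.4 and D.5. Fix $\theta_0\in\Omega_\alpha$. Then $L_t\to\infty$. Discard an initial segment so that (16) holds and $\varepsilon=O(\sqrt\alpha)$ throughout.

Summing (14) gives
$$\sum_{t<T}s_t=(2+O(\sqrt\alpha))\sum_{t<T}\frac{E_t}{L_t}+O(1).\tag{21}$$
The right side is $o(T)$. Summing (11) and using (16), we obtain for large $t$
$$L_t=(\beta-1+O(\sqrt\alpha))\,\alpha t,\qquad\frac{E_t}{L_t}=\frac{1+O(\sqrt\alpha)}{(C-A)\,t}.\tag{22}$$
Substituting into (21) and using $\ell=\lambda_*s(1+O(\sqrt\alpha))$ proves item 1.

The lower bound in item 2 follows from $s\ge g=Ee^{-L}$ and (22). For the upper bound, take $T_0=\lfloor(1-K_2\sqrt\alpha)T\rfloor$. By (22), the left side of (17) is at least a constant times $K_2\sqrt\alpha$. The right side is $O(\sqrt\alpha)$ for large $T$, since $g_t$ is summable. For a sufficiently large constant $K_2$, Lemma D.6 therefore gives $t\in[T_0,T]$ with $s_t\le3g_t$. Now (22) proves item 2.

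Suppose $|x_t|\ge K_3\alpha$ for all large $t$, where $K_3$ is a large constant. Since $\Delta x=O(\alpha)$, the sign of $x_t$ is eventually constant. For the index $i$ with $\gamma_ix_t>0$, equation (5) gives $\Delta\log P_i\ge\alpha$, contradicting boundedness. So $x_t=O(\alpha)$ infinitely often, and at those times $s=E(1+O(\alpha))$. At all times $s\le E(1+O(\sqrt\alpha))$. Item 3 follows from (16).

At an accumulation point in $M$ we have $s=0$, so $x^2=(1+O(\sqrt\alpha))\alpha/A$ by (16). There
$$\eta\lambda-2=\tfrac12\max_i\gamma_ix+O(\alpha)=\Theta(\sqrt\alpha),$$
which is item 4. Lemmas A.2 and D.2 transfer the conclusions to $\theta_t$. ∎

*Proof of Theorem 5.4.* Now $\sigma<0$. Once the orbit is in the shell, (15) gives $\Delta V\le-|\sigma|\omega/2$ whenever $L\ge L_0$. On that set $V$ is bounded below, and $\sum\omega_t=\infty$ for any orbit remaining in it. So the orbit reaches $\{L<L_0\}$.

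By (11), any later excursion into $\{L\ge L_0\}$ begins with $L\le L_0+1$. During the excursion $V$ decreases, so $L\le L_1:=e^{2K_1}(L_0+1)$ by (15). Hence eventually
$$s\ge g=Ee^{-L}\ge\alpha e^{-L_1}/K.$$
Lemma D.2 completes the proof. ∎

*Proof of Proposition 5.5.* Choose $w\in(1/4,1/3)$ giving the required $\beta$, and choose $v\in(3,1/w)$. The loss (3) is invariant under the swap $(x,u_1,u_2)\mapsto(-x,u_2,u_1)$. So the set $\{x=0,\ P_1=P_2\}$ is invariant, and on it
$$\Delta\log s=\alpha-4(w^{-1}-v)s+O(\delta^3).$$
By the intermediate value theorem, $s$ has a fixed value with $s\sim\alpha/(4(w^{-1}-v))$ as $\alpha\to0$. Since $u$ changes sign at each step, this is a period-two orbit of positive loss.

Its Jacobian in the coordinates $(x,\log P_1,\log P_2)$ commutes with the swap. By (9), the symmetric eigenvalue is $1-4(w^{-1}-v)s+o(s)\in(0,1)$. In the coordinates $(x,\frac12\log(P_1/P_2))$, the remaining block is
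$$\begin{pmatrix}1-4s+o(s)&-2\sqrt2\,s+o(s)\\4\sqrt2+o(1)&1-4vs+o(s)\end{pmatrix}.$$
Its discriminant is $-64s+o(s)<0$, and its determinant is $1-4(v-3)s+o(s)<1$. Both eigenvalues therefore lie inside the unit circle. The orbit attracts within $W_\alpha$, and hence in $\mathbb R^4$ by Lemma A.2. ∎
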